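\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\W}{\bm{W}}
\newcommand{\M}{\bm{M}}
\newcommand{\hM}{\widehat{\bm{M}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\f}{\bm{f}}
\newcommand{\tf}{\bm{\tilde f}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\amp}{amp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Resonance and the complexity of quadratic optimization\\ with banded matrices and indicator variables}
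\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quadratic optimization with indicator variables when a banded matrix is fixed in advance and the data arrive later, as in the monitoring of time series. Known approximation schemes take time polynomial in $1/\eps$. We show that the need for this depends on arithmetic coincidences in the matrix. For the Hodrick--Prescott filter with almost every small smoothness parameter, and for randomly perturbed matrices of bandwidth two near the identity, the dependence on the accuracy can be reduced to $\eps^{-o(1)}$ for all data. In contrast, difference filters of every order $k\ge2$ have a dense set of parameters at which the problem is NP-hard with the signal as its only input. At these parameters a power of $1/\eps$ is necessary under the exponential time hypothesis and, unconditionally, the convex hull has no second-order cone or semidefinite formulation of polynomial size.
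\end{abstract}

\section{Introduction}

Given a positive definite matrix $\Q\in\R^{n\times n}$ and vectors $\y,\bm c\in\R^n$, we study the mixed-integer quadratic optimization problem
\begin{equation}\label{eq:miqo}
\min_{\x\in\R^n,\ \bm z\in\{0,1\}^n}\ \x^\top\Q\x-2\y^\top\x+\bm c^\top\bm z\quad\text{s.t.}\quad \x\circ(\bm1-\bm z)=\bm0,
\end{equation}
where $\circ$ is the entrywise product and $\Q$ has bandwidth $k$. Our interest is in the setting of \citet{GHL}. There $\Q$ is part of a model and is known beforehand, and \eqref{eq:miqo} must be solved quickly for whatever data are observed.

\subsection{Monitoring problems}

A sparse and smooth signal is estimated from observations $\y$ by solving
\begin{equation}\label{eq:monitor}
\min_{\x\in\R^n}\ \|\y-\x\|_2^2+\lambda\sum_{i=1}^{n-k}\big(\Delta^{(k)}_i\x\big)^2+\mu\|\x\|_0,
\end{equation}
where $\Delta^{(k)}_i\x$ is the $k$-th order difference of $x_i,\dots,x_{i+k}$. Up to a constant this is \eqref{eq:miqo} with $\bm c=\mu\bm1$ and a matrix $\Q=\bm I+\lambda\bm R_k$ of bandwidth $k$. The case $k=2$ uses the filter of \citet{HP}. \citet{GHL} observe that the set
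\[
X_Q=\{(\x,\bm z,x_0)\in\R^n\times\{0,1\}^n\times\R:\ \x^\top\Q\x\le x_0,\ \x\circ(\bm1-\bm z)=\bm0\}
\]
does not involve the data, and they convexify it offline with a decision diagram. For $k=1$ the diagram has quadratic size, in line with the exact algorithm of \citet{Liu}. For $k\ge2$ the exact diagram can be exponentially large, and truncating it gives additive error $\eps$ in time polynomial in $n$ and $\|\y\|_\infty^2/\eps$. This leaves open whether higher-order filters admit a compact exact convexification, and what high accuracy really costs.

Later work approaches these questions from several sides. \citet{BC} give another scheme polynomial in $1/\eps$, and \citet{Choi} extend approximate diagrams to other sparsity patterns. Exact methods are available under assumptions on the data: a margin condition in \citet{Bhathena}, and a random signal in \citet{FG}. On the negative side, \eqref{eq:miqo} is NP-hard for $k=2$ when the matrix is part of the input. That result comes from a note that \citet[reference~14]{FG} report and have checked. It does not cover \eqref{eq:monitor}, whose matrix has a single free parameter.

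\subsection{Overview of the results}

We prove that the answers depend on $\lambda$ in a highly irregular way.

First, the polynomial dependence on $1/\eps$ can be beaten with no assumption on the data. For $k=2$ and almost every sufficiently small $\lambda$, accuracy $\eps$ is reached in
\[
n^{O(1)}\exp\big(O(L^{2/3}\log L)\big)\ \text{ operations},\qquad L=\log\big(3+\|\y\|_2^2/\eps\big).
\]
A similar bound holds after a random perturbation of any matrix of bandwidth two near the identity, even if the data are chosen after the perturbation is revealed (Theorem~\ref{thm:easy}). To our knowledge, all earlier guarantees for these matrices that hold for arbitrary data are exponential in $\min\{L,n\}$.

Second, ``almost every'' cannot be replaced with ``every''. For each $k\ge2$ there is a dense set of values $\lambda\in(0,\infty)$ at which \eqref{eq:monitor} is NP-hard with $\lambda$ and $\mu$ fixed. At these values, time exponential in $L$ is necessary under the exponential time hypothesis (Theorem~\ref{thm:hard}). Moreover, every second-order cone (SOCP) formulation of $\conv(X_Q)$ has size $2^{\Omega(\sqrt n)}$, and no semidefinite formulation has polynomial size (Theorem~\ref{thm:hull}).

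Both sides come from one mechanism. The states of the diagrams of \citet{GHL} are entries of inverses of submatrices of $\Q$, and the diagrams shrink when states coincide. We find that a coincidence of such entries, which we call a \emph{resonance}, is also a source of hardness. When two local supports have the same effect on the variables to their left, a choice between them can be made to send information only to the right, and a chain of such choices adds numbers. When the entries stay apart, exchange arguments force the near-optimal solutions to take few distinct values in each coordinate.

The results have limits. The positive result needs bandwidth two and weak coupling, which excludes the values of $\lambda$ used in practice, and it does not give an exact polynomial-time algorithm. The hard values of $\lambda$ are countable and are obtained by an existence argument.

\subsection{Outline and notation}

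In \S\ref{sec:background} we collect facts on banded matrices. In \S\ref{sec:easy} we develop the approximation scheme, in \S\ref{sec:hard} we prove hardness, and in \S\ref{sec:hull} we treat the convex hull.

\subsubsection*{Notation}
Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Q_j$ is the $j$-th column of $\Q$. Intervals of indices such as $(u,v)$ contain only integers. We write $\e_S$ for the indicator vector of $S$ and put $\W_S=(\Q\circ\e_S\e_S^\top)^\dagger$, the inverse of the submatrix on $S$ padded with zeros. A solution or a support is \emph{$\eps$-optimal} if its value is within $\eps$ of the optimum. Symbols introduced in \S\ref{sec:easy} and \S\ref{sec:hard} are local to those sections.

\section{Background on banded matrices}\label{sec:background}

For $\bm z=\e_S$ the best continuous vector is $\x^S=\W_S\y$. Any other $\x$ supported in $S$ is worse by exactly
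\begin{equation}\label{eq:excess}
(\x-\x^S)^\top\Q(\x-\x^S).
\end{equation}
For $j\notin S$ we have the update that defines the arcs of the diagrams of \citet[Corollary~1]{GHL},
\begin{equation}\label{eq:update}
\W_{S\cup\{j\}}=\W_S+\frac{(\W_S\Q_j-\e_j)(\W_S\Q_j-\e_j)^\top}{Q_{jj}-\Q_j^\top\W_S\Q_j}.
\end{equation}

\begin{lemma}[\citealp{Demko}]\label{lem:demko}
If $\Q$ has bandwidth $k$ and spectrum in $[\alpha,\beta]\subset(0,\infty)$, then $|(\W_S)_{ij}|\le C\rho^{|i-j|}$ for all $S$, where $C$ and $\rho<1$ depend only on $k,\alpha,\beta$.
\end{lemma}

Outside its leading and trailing $k\times k$ blocks, $\bm I+\lambda\bm R_k$ has entries $q_{i-j}$, where
\[
q(w)=\sum_{|t|\le k}q_tw^t=1+\lambda(2-w-w^{-1})^k .
\]
The next lemma identifies what distinguishes the orders $k\ge2$: the slowest decaying solutions of the associated recurrence oscillate.

\begin{lemma}\label{lem:roots}
For $k\ge2$ and $\lambda>0$, the function $q$ has $k$ distinct zeros $r_1,\dots,r_k$ in the open unit disc. Those of largest modulus are a pair $r=\gamma e^{\ii\theta}$ and $\bar r$ with $0<\theta<\pi$, and $d\theta/d\lambda\ne0$.
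\end{lemma}
\begin{proof}
The zeros satisfy $w+w^{-1}=2-\rho\omega$, where $\rho=\lambda^{-1/k}$ and $\omega^k=-1$. These $k$ values are distinct and lie outside $[-2,2]$, so each gives one zero $w=\gamma e^{\ii\theta}$ in the disc. From $|w+w^{-1}\pm2|=\gamma+\gamma^{-1}\pm2\cos\theta$ we obtain
\[
2(\gamma+\gamma^{-1})=|4-\rho\omega|+\rho,\qquad 4\cos\theta=|4-\rho\omega|-\rho .
\]
Thus $\gamma$ is largest for $\omega=e^{\pm\ii\pi/k}$, which is not real. For this $\omega$ the last expression has negative derivative in $\rho$.
\end{proof}

\section{A subpolynomial approximation scheme}\label{sec:easy}

Call $\Q$ \emph{weakly coupled} if it has bandwidth two and $\|\Q-\bm I\|\le10^{-4}$. The Neumann series then gives
\begin{equation}\label{eq:decay}
|(\W_S)_{ij}|\le2\cdot100^{-|i-j|}.
\end{equation}
Throughout this section $\Q$ is weakly coupled and $L=\log(3+\|\y\|^2/\eps)$.

\begin{theorem}\label{thm:easy}
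The algorithm of \S\ref{sec:alg} returns an $\eps$-optimal solution of \eqref{eq:miqo}. Its number of arithmetic operations and comparisons obeys the following bounds, simultaneously for all $\y,\bm c\in\R^n$ and $\eps>0$.
\begin{enumerate}
\item[(a)] There is $\lambda_0>0$ such that, for almost every $\lambda\in(0,\lambda_0)$, all $n$ and $\Q=\bm I+\lambda\bm R_2$, the number is $n^{O(1)}\exp(O(L^{2/3}\log L))$. The constants depend only on $\lambda$.
\item[(b)] Let $\Q$ be a random weakly coupled matrix with fixed diagonal, whose entries $Q_{i,i+1}$ and $Q_{i,i+2}$ are independent and have densities at most $1/\sigma$. With probability at least $1-1/n$, the number is
\[
(n/\sigma)^{O(1)}\exp\Big(O\big(L^{2/3}\log L+\sqrt{L\log(n/\sigma)}\big)\Big).
\]
\end{enumerate}
\end{theorem}

We first reduce the theorem to counting the values taken by near-optimal solutions. We then bound this count under a separation condition on $\Q$, and finally verify the condition.

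\subsection{Refining a diagram}\label{sec:alg}

The algorithm combines dynamic programming on a grid, in the spirit of \citet{BC}, with successive halving of the mesh, as in \citet{HS}. Let $\Phi(\x)$ be the objective of \eqref{eq:miqo} minimized over the feasible $\bm z$. Start with $h=2\|\y\|$ and $X_i=\{-h,0,h\}$ for all $i$, and repeat the following steps.
\begin{enumerate}
\item Compute the minimum $\Phi^*$ of $\Phi$ over $X_1\times\dots\times X_n$. For each $i$ and $\xi\in X_i$, also compute the minimum subject to $x_i=\xi$. These are shortest path computations in a diagram whose nodes are pairs of consecutive values.
\item If $nh^2\le\eps$, return a minimizer.
\item Delete every value whose constrained minimum exceeds $\Phi^*+nh^2$. Replace $X_i$ with the multiples of $h/2$ within distance $h$ of a remaining value, and halve $h$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
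The algorithm returns an $\eps$-optimal solution. Suppose that for every $i$ and $\eps'\ge\eps$, the $i$-th coordinates of the $\eps'$-optimal solutions can be covered by $K$ intervals of length $\sqrt{\eps'}$. Then the algorithm uses $(nKL)^{O(1)}$ operations.
\end{proposition}
\begin{proof}
Fix an optimal $\x^*$. By \eqref{eq:excess}, rounding $\x^*$ to the nearest multiples of $h$ costs at most $nh^2$. Hence, if the rounded vector lies in $\prod_iX_i$, none of its coordinates is deleted, and the next rounding lies in the next product. This proves correctness by induction. Every remaining value is a coordinate of a $2nh^2$-optimal solution, so $|X_i|=O(\sqrt nK)$ throughout. There are $O(L+\log n)$ rounds.
\end{proof}

\subsection{Blocks and separated matrices}

Write $\kappa_v=|Q_{v-1,v+1}|$. After changing the signs of some variables we may assume $Q_{v-1,v+1}\ge0$. A \emph{pin} of a support $S$ is an index $v\notin S$ with $2\le v\le n-1$. The two sides of a pin interact only through the term $2p_vs_v$, where
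\[
p_v=\sqrt{\kappa_v}\,x^S_{v-1},\qquad s_v=\sqrt{\kappa_v}\,x^S_{v+1}.
\]
For two supports with a common pin, $\delta p_v$ and $\delta s_v$ denote the differences of these quantities. We drop the subscript when the pin is clear. Note that $|\delta s_v|\le\|\y\|$.

A \emph{block} consists of ends $2\le u<v\le n-1$ and a set $B\subseteq(u,v)$. Its length is $v-u$. A support \emph{follows} the block if it has pins $u,v$ and meets $(u,v)$ in $B$. Define
\[
a^+=\kappa_u(\W_B)_{u+1,u+1},\qquad a^-=\kappa_v(\W_B)_{v-1,v-1},\qquad b=\sqrt{\kappa_u\kappa_v}\,(\W_B)_{u+1,v-1}.
\]
The sign changes affect neither $a^\pm$ nor $|b|$. By \eqref{eq:decay}, $0\le a^\pm\le2\cdot10^{-4}$ and $|b|\le2\cdot100^{-(v-u)}$. For two supports following the block, the optimality conditions on $B$ give
\begin{equation}\label{eq:scatter}
\delta s_u=-a^+\delta p_u-b\,\delta s_v,\qquad \delta p_v=-b\,\delta p_u-a^-\delta s_v .
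\end{equation}
For a support $S$ with pin $v$, put $w_v^+=\kappa_v(\W_{S\cap(v,n]})_{v+1,v+1}$ and $w_v^-=\kappa_v(\W_{S\cap[1,v)})_{v-1,v-1}$. If $S$ follows a block, eliminating the variables beyond $v$ gives $w_u^+=a^++b^2w_v^+/(1-a^-w_v^+)$. This identity and its mirror image yield
\begin{equation}\label{eq:w}
a^+\le w_u^+\le a^++b^2,\qquad a^-\le w_v^-\le a^-+b^2 .
\end{equation}

\begin{definition}[Separated matrix]\label{def:sep}
Matrix $\Q$ is \emph{$(\ell,m)$-separated} if the following holds, both for $\Q$ and for $\Q$ with its indices reversed. Let $B,B'$ be blocks of length at most $m$ with the same left end. Suppose they first differ at index $j$ and both right ends are at least $j+\ell$. Then
\[
|a^+(B)-a^+(B')|\ge1000\max\{b(B)^2,b(B')^2\}.
\]
\end{definition}

\begin{proposition}\label{prop:count}
Let $\Q$ be $(\ell,m)$-separated with $2\le\ell\le m<2^\ell$, and let $\|\y\|\le2^m\sqrt\eps$. For each $i$, the $i$-th coordinates of the $\eps$-optimal solutions can be covered by $\exp\big(O(\sqrt{m\ell}+\frac m\ell\log m)\big)$ intervals of length $\sqrt\eps$. The implied constant is absolute.
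\end{proposition}

\subsection{Counting near-optimal values}

This subsection proves Proposition~\ref{prop:count}. All supports in it are $\eps$-optimal.

Let $v$ be a pin of $S$. Let $\mathcal L_S(\xi)$ be the minimum, over vectors supported in $S\cap[1,v)$, of the objective restricted to the indices below $v$ plus $2\sqrt{\kappa_v}x_{v-1}\xi$. Then
\[
\mathcal L_S(\xi)=\mathcal L_S(s)+2p(\xi-s)-w^-(\xi-s)^2 .
\]
If $S'$ also has pin $v$, we can replace the left part of $S$ with that of $S'$. Therefore
\begin{equation}\label{eq:exchange}
\mathcal L_{S'}(s)-\mathcal L_S(s)\ge-\eps .
\end{equation}
Let $\bar w^\pm$ be the average of $w^\pm$ over the two supports. Direct calculation gives
\begin{equation}\label{eq:sum}
[\mathcal L_{S'}(s)-\mathcal L_S(s)]+[\mathcal L_S(s')-\mathcal L_{S'}(s')]=-2\,\delta p\,\delta s-2\bar w^-\delta s^2 .
\end{equation}
Exchanging right parts instead, the mirror images of \eqref{eq:exchange} and \eqref{eq:sum} give
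\begin{equation}\label{eq:monotone}
\delta p\,\delta s+\bar w^+\delta p^2\le\eps .
\end{equation}
Such inequalities are familiar from Aubry--Mather theory \citep{Aubry,Mather}.

\begin{definition}[Rising family]
A family of supports with a common pin $u$ is \emph{rising at $u$} if every two members satisfy $|\delta s_u|\ge\max\{|\delta p_u|,2\sqrt\eps\}$. Its \emph{gap} is the smallest value of $|\delta s_u|$.
\end{definition}

\begin{lemma}\label{lem:rise}
Consider two members of a family rising at $u$.
\begin{enumerate}
\item[(a)] If they follow a common block from $u$ to $v$, then $b^2\delta s_v^2\ge\eps$ and $|\delta p_v+a^-\delta s_v|\le2b^2|\delta s_v|$. The pair is rising at $v$, and $|\delta s_v|\ge2^{v-u}|\delta s_u|$.
\item[(b)] They do not agree on all of $[u,\min\{u+m,n\}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first equation in \eqref{eq:scatter} gives $|\delta p_u|\le|\delta s_u|\le2|b\,\delta s_v|$. Part (a) follows from the second equation and the bound on $b$. If (b) fails, the optimality conditions on the common part and \eqref{eq:decay} give $|\delta s_u|\le2\cdot10^{-4}|\delta p_u|+100^{-m}\|\y\|$. Hence $|\delta s_u|<2\sqrt\eps$, a contradiction.
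\end{proof}

The gap therefore grows while the members stay together, but they may soon split into exponentially many parts. The next lemma is the main step. It shows that many of the parts can be reassembled into one rising family.

\begin{lemma}\label{lem:regroup}
There is an absolute constant $C$ with the following property. If a rising family has gap $\eta$ and size $N\ge\exp\big(C(\sqrt{m\ell}+\frac m\ell\log m)\big)$, then some rising family has gap at least $2^{\sqrt{m\ell}}\eta$ and size at least $\max\{2,2^{-C\ell}N\}$.
\end{lemma}
\begin{proof}
We use the pigeonhole principle a bounded number of times, each time keeping a fraction $2^{-O(\ell)}$ of the members being counted. Recall that $m<2^\ell$.

\medskip\noindent\textbf{Step 1: groups that are about to split.}
Let the family be rising at $v_0=u$. For each member, let $v_{i+1}$ be its first pin in $[v_i+\ell,u+m]$. Arrange the family in a tree whose nodes at depth $i$ are the classes of members that share $v_i$ and agree on $[u,v_i]$. A member for which $v_{i+1}$ does not exist forms a leaf of its own. By Lemma~\ref{lem:rise}(b), a node has at most $2^\ell$ such leaves. There are at most $2^{\ell-1}m$ other possible continuations from a given pin. Thus a node has at most $4^\ell$ children, and the depth is at most $H=m/\ell+1$.

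Restrict the family to the largest child of the root, and keep writing $N$ for its size. Put $\Lambda=16H$, $Z=2^{10\ell}\Lambda$ and $i_0=\lceil\sqrt{m/\ell}\rceil$. A child is \emph{light} if it holds at most a fraction $1/\Lambda$ of its parent. The \emph{light part} of a node is the union of its light children. A node is \emph{good} if its light part holds at least a fraction $8/\Lambda$ of it.

At most $8HN/\Lambda=N/2$ members lie in the light part of a node that is not good. At most $4^{\ell i_0}Z\Lambda^H\le N/4$ members lie in a leaf of depth at most $i_0$ or in a node of depth $i_0$ and size below $Z\Lambda^H$. The path of any other member descends from size at least $Z\Lambda^H$ at depth $i_0$ to size one. It thus contains a light step, and the first such step leaves a good node of size at least $Z$.

Consequently there is an index $v$ such that $N/(4m)$ members lie in light parts of good nodes with last pin $v$, depth at least $i_0$ and size at least $Z$. Call these light parts \emph{groups}. By Lemma~\ref{lem:rise}(a), each group is rising at $v$ with gap at least $\eta'=2^{\sqrt{m\ell}}\eta$. No child holds more than $1/8$ of a group. From now on $p$, $s$ and $\mathcal L$ refer to the pin $v$.

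\medskip\noindent\textbf{Step 2: different groups have different medians.}
Order each group by $s$. Let $S_1,S_2,S_3$ be its first, median and last members, with values $s_1<s_2<s_3$. Put $\rho=\min\{s_2-s_1,s_3-s_2\}$. Keep only a half of the group, median included, that has this diameter. Since $2\sqrt\eps\le\rho\le2^m\sqrt\eps$, we may assume that $\rho\in[R,2R)$ for all groups, with a common $R$.

Two groups follow different blocks from $u$ to $v$, and these blocks agree on $[u,u+\ell]$. By separation we can name the groups so that $a'^-\ge a^-+1000b^2$, where primes refer to the second group. We claim that the median $S'$ of the second group satisfies $|s'-s_2|>\rho/2$. Consider the quadratic
\[
D(\xi)=\mathcal L_{S'}(\xi)-\mathcal L_{S_2}(\xi)+6b^2(\xi-s_2)^2 .
\]
By \eqref{eq:w} its leading coefficient is at most $-993b^2$. For $i\in\{1,3\}$, Lemma~\ref{lem:rise}(a) and \eqref{eq:w} bound the right side of \eqref{eq:sum} for the pair $S_2,S_i$ by $4b^2(s_i-s_2)^2$. Using \eqref{eq:exchange} twice,
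\[
\mathcal L_{S_2}(s_i)\le\mathcal L_{S_i}(s_i)+4b^2(s_i-s_2)^2+\eps\le\mathcal L_{S'}(s_i)+4b^2(s_i-s_2)^2+2\eps .
\]
Since $\eps\le b^2\rho^2$, it follows that $D(s_1)\ge0$ and $D(s_3)\ge0$. If $|s'-s_2|\le\rho/2$, concavity then gives $D(s')\ge993b^2\rho^2/4$. But \eqref{eq:exchange} gives $D(s')\le\eps+\frac32b^2\rho^2\le\frac52b^2\rho^2$. This proves the claim.

Order the groups by their medians and keep every thirtieth one. Members of different halves now satisfy $|\delta s|\ge11R$.

\medskip\noindent\textbf{Step 3: two common continuations.}
No child holds more than $1/4$ of a half. Hence each half has two grandchildren, under different children, that each hold a fraction at least $16^{-\ell}/2$ of it. These have more than one member, so they are not leaves. They define two blocks $B,B'$ starting at $v$, both extending at least $\ell$ beyond their first difference. There are at most $16^{2\ell}$ possible pairs, so we may assume that the pair is the same for all halves. Name the blocks so that, with $a=a^+(B)$ and $b=b(B)$,
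\[
\Delta:=a^+(B')-a\ge1000b^2 .
\]
Call the members of a half that follow $B$ or $B'$ a \emph{cluster}. From here on we count only the followers of $B$. We may assume that the diameters in $s$ of all clusters lie in $[r,2r)$, where $2\sqrt\eps\le r\le2R$.

Put $\chi=s+ap$. By \eqref{eq:w} and \eqref{eq:monotone},
\begin{equation}\label{eq:chi}
\delta p\,\delta\chi\le\eps\ \text{ for any two members of clusters},\qquad
\delta p\,\delta\chi+\Delta\,\delta p^2\le\eps\ \text{ for two followers of }B'.
\end{equation}
Within a cluster $|\delta p|\le|\delta s|$, so its range in $\chi$ has length between $r/2$ and $3r$. Going from a cluster to a later one we have $\delta s\ge5r$. If in addition $\delta\chi<0$, then $\delta p<-5r$, and \eqref{eq:chi} gives $|\delta\chi|\le\eps/(5r)\le r/20$. The ranges in $\chi$ are therefore ordered, with overlaps of at most $r/20$. After keeping every thirtieth cluster, members of different clusters satisfy $|\delta\chi|\ge13r$.

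\medskip\noindent\textbf{Step 4: the followers of $B$ form a rising family.}
Take two followers of $B$ in different clusters. Choose a follower of $B'$ in each of these clusters, and let $\delta p',\delta\chi'$ be their differences. Then $\Delta|\delta p'|\le|\delta\chi'|+r$. This is clear if $|\delta p'|\le r$, because $\Delta\le1$, and otherwise it follows from \eqref{eq:chi}. Since $|\delta p|\le|\delta p'|+4r$ and $|\delta\chi'|\le|\delta\chi|+6r$, we obtain
\[
\Delta|\delta p|\le2|\delta\chi|\qquad\text{and}\qquad|\delta\chi|\ge\eta'/2 .
\]
Both inequalities also hold within a cluster, where $|\delta p|\le|\delta s|\le2|\delta\chi|$.

Let $v'$ be the right end of $B$. By \eqref{eq:scatter}, $\delta\chi=-b\,\delta s_{v'}$. Hence $b\ne0$, $|\delta s_{v'}|\ge\eta'$ and $|b\,\delta p|\le|\delta s_{v'}|/500$. The second equation in \eqref{eq:scatter} now gives $|\delta p_{v'}|\le|\delta s_{v'}|$. The remaining followers of $B$ are thus rising at $v'$ with gap at least $\eta'$.
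\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Every gap lies in $[2\sqrt\eps,2^m\sqrt\eps]$, so Lemma~\ref{lem:regroup} can be applied at most $\sqrt{m/\ell}$ times in succession. Every rising family therefore has size at most $N_1=\exp(O(\sqrt{m\ell}+\frac m\ell\log m))$. The same holds for the reversed problem, in which $p$ and $s$ change roles.

Fix $v$, and take a maximal set of supports with pin $v$ whose points $(p_v,s_v)$ are at least $2\sqrt\eps$ apart in the maximum norm. Sort them by $s-p$. A subsequence on which $s+p$ is nondecreasing is rising, and one on which it is nonincreasing is rising for the reversed problem. By the Erd\H{o}s--Szekeres theorem the set has at most $N_1^2$ elements. Hence $N_1^2$ squares of side $4\sqrt\eps$ cover all points $(p_v,s_v)$.

For $i\in S$, let $u<i<v$ be the nearest indices outside $S$. Then $x_i^S$ is an affine function of $(p_u,s_v)$, with coefficients at most one in absolute value, and this function is determined by $u$ and $v$. The term $p_u$ is absent if $u\le1$, and $s_v$ is absent if $v\ge n$. By \eqref{eq:decay}, all $u<i-m$ can be treated as a single case with no term $p_u$, at an error of $O(100^{-m}\|\y\|)=O(\sqrt\eps)$, and likewise all $v>i+m$. Finally, by \eqref{eq:excess} every $\eps$-optimal solution is within $2\sqrt\eps$ of $\x^S$ for an $\eps$-optimal $S$. Thus $O(m^2N_1^4)$ intervals suffice.
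\end{proof}

\subsection{Almost all matrices are separated}

We begin by reducing separation to a condition on few patterns. For a set $B$ to the right of $u$, write $a(B)=\kappa_u(\W_B)_{u+1,u+1}$. For $j>u$ let $\f^0=\sqrt{\kappa_u}\,\W_{(u,j)}\e_{u+1}$. Let $\g$ be the restriction of $\Q\f^0-\sqrt{\kappa_u}\e_{u+1}$ to the indices above $u$; it is supported in $\{j,j+1\}$. If $B\supseteq(u,j)$, then $\W_B\Q\f^0=\f^0$, and so
\begin{equation}\label{eq:wave}
\sqrt{\kappa_u}\,\W_B\e_{u+1}=\f^0-\W_B\g,\qquad a(B)=\sqrt{\kappa_u}f^0_{u+1}+\g^\top\W_B\g .
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $\ell$ exceed an absolute constant. Suppose that, for $\Q$ and for its reversal,
\begin{equation}\label{eq:criterion}
|a(B)-a(B')|\ge1000^{-\ell}\|\g\|^2
\end{equation}
whenever $2\le u<j\le\min\{u+m,n-1-\ell\}$, the sets $B,B'\subseteq(u,j+\ell)$ contain $(u,j)$, and $j\in B'\setminus B$. Then $\Q$ is $(\ell,m)$-separated.
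\end{lemma}
\begin{proof}
Take blocks as in Definition~\ref{def:sep}, and suppose first that they contain $(u,j)$. By \eqref{eq:decay} and \eqref{eq:wave}, both have $b^2=O(10^{-4\ell}\|\g\|^2)$. Deleting the indices from $j+\ell$ onward does not change the terms of order below $\ell-1$ in the Neumann series of $\g^\top\W_B\g$. It therefore changes $a(B)$ by $O(10^{-4\ell}\|\g\|^2)$. For large $\ell$, \eqref{eq:criterion} gives the required inequality with $2000$ in place of $1000$.

Otherwise, cut both blocks at their last pin before $j$. If $B$ is cut into $B_0$ and $B_1$, composing the relations \eqref{eq:scatter} gives
\[
a^+=a_0^++\frac{b_0^2a_1^+}{1-a_0^-a_1^+},\qquad |b|=\frac{|b_0b_1|}{1-a_0^-a_1^+}.
\]
The part $B_0$ is common to both blocks. Hence $|a^+(B)-a^+(B')|\ge b_0^2|a^+(B_1)-a^+(B_1')|$ and $b^2\le2b_0^2b_1^2$, and the first case applies to $B_1,B_1'$.
\end{proof}

The next two proofs use an elementary fact: if $\phi''\ge\beta>0$ on an interval, then $|\phi|<\eta$ on a subset of measure $O(\sqrt{\eta/\beta})$. The first proof follows the transversality method of \citet{PS}.

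\begin{proposition}\label{prop:hp}
There is $\lambda_0>0$ such that, for almost every $\lambda\in(0,\lambda_0)$ and all $\ell\ge\ell_0(\lambda)$, the matrix $\bm I+\lambda\bm R_2$ is $(\ell,\ell^3)$-separated for every $n$.
\end{proposition}
\begin{proof}
For $k=2$ the equation $r+r^{-1}=2\pm\ii\lambda^{-1/2}$ gives
\[
\gamma=\frac{\cos\theta}{1+\sin\theta},\qquad\lambda=\frac{\cos^2\theta}{4\sin^4\theta}.
\]
We use $\theta\in(\pi/2-\delta,\pi/2)$ as the parameter, for a small absolute constant $\delta$. The matrix is invariant under reversal, and the sets in \eqref{eq:criterion} lie in its Toeplitz part. Translate so that $u=0$, and write $t$ for the position of $j$.

Let $\bm\Gamma$ be the inverse of the Toeplitz operator on $\{1,2,\dots\}$. Its first column, extended by zero at index $0$, is a decaying solution of the recurrence at all indices $i\ge2$. It is therefore a nonzero multiple of $(\gamma^i\sin\theta i)_i$. On $(0,t)$, this column and $\f^0/\sqrt\lambda$ solve the same equations up to boundary terms $O(\gamma^t)$. Hence $\|\g\|\le C_\lambda\gamma^t$.

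Let $T,T'\subseteq[t,\infty)$ be the complements of $B,B'$ in the positive integers, so that $t\in T\setminus T'$. The inverse of a principal submatrix is a Schur complement of the inverse. Thus, for some $c_\lambda>0$,
\[
|a(B)-a(B')|=c_\lambda\gamma^{2t}|E(T)-E(T')|,\qquad E(T)=\bm h_T^\top\bm\Gamma_{TT}^{-1}\bm h_T,\quad h_i=\gamma^{i-t}\sin\theta i .
\]
It suffices to show that $\phi=E(T)-E(T')$ satisfies $|\phi|\ge100^{-\ell}$ for all large $\ell$ and all $t\le\ell^3$.

Consider a complex disc of radius $\min\{\delta,1/t\}$ around an admissible $\theta$. On it, $|\gamma|=O(\delta)$, $\|\bm\Gamma-\bm I\|=O(\delta^2)$ and $|\sin\theta i|\le e^{1+i-t}$ for $i\ge t$. Therefore $\phi-\sin^2\theta t$ is holomorphic and $O(\delta^2)$ on the disc. By Cauchy's estimate its second derivative is $O(1+\delta^2t^2)$, which is at most $t^2/2$ if $\delta$ is small and $t\ge t_0$, an absolute constant.

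Let $t\ge t_0$. If $|\phi|<100^{-\ell}$, then $\sin^2\theta t\le1/4$. The latter holds on $O(t)$ intervals, and on each of them $\phi''\ge2t^2\cos2\theta t-t^2/2\ge t^2/2$. So $|\phi|<100^{-\ell}$ on a set of measure $O(10^{-\ell})$. There are at most $\ell^34^\ell$ choices of $(t,B,B')$, and $\sum_\ell\ell^34^\ell10^{-\ell}<\infty$. The Borel--Cantelli lemma completes this case.

Let $t<t_0$. After decreasing $\delta$, we have $|\sin\theta t|\ge3\gamma$, because $\gamma=\tan((\pi/2-\theta)/2)$. Then $E(T)\ge h_t^2/\Gamma_{tt}\ge9\gamma^2$ and $E(T')\le2\gamma^2$, so $\phi\ge7\gamma^2$.
\end{proof}

\begin{proposition}\label{prop:random}
In the setting of Theorem~\ref{thm:easy}(b), with probability at least $1-1/n$ the matrix is $(\ell,m)$-separated for all $m$ and all $\ell\ge C\log(n/\sigma)$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
Fix an instance of \eqref{eq:criterion}. If $j=u+1$, it holds because $a(B)=0$ and $a(B')\ge\kappa_u/2=\|\g\|^2/2$. Otherwise let $B''=B'\setminus\{j\}$ and $\f=\sqrt{\kappa_u}\W_{B''}\e_{u+1}$. By \eqref{eq:update},
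\[
a(B')=a(B'')+(\Q_j^\top\f)^2/D,\qquad D=Q_{jj}-\Q_j^\top\W_{B''}\Q_j\in[1/2,2].
\]
None of $a(B)$, $a(B'')$ and $\f$ depends on column $j$ of $\Q$. Choose $i\in\{j-2,j-1\}$ to maximize $|f_i|$. Since $\|\g\|\le2\cdot10^{-4}\max\{|f^0_{j-2}|,|f^0_{j-1}|\}$, identity \eqref{eq:wave} gives $|f_i|\ge\|\g\|$. We may therefore assume $f_i\neq0$.

Condition on all entries other than $X=Q_{ij}$. A failure of \eqref{eq:criterion} implies
\[
|(X+\alpha)^2-\beta D(X)|<2\cdot1000^{-\ell}
\]
for fixed numbers $\alpha,\beta$, where $D$ is concave in $X$. If $\beta\ge0$, the function inside the absolute value has second derivative at least $2$. If $\beta<0$, then $(X+\alpha)^2<2\cdot1000^{-\ell}$. In both cases the probability is $O(31^{-\ell}/\sigma)$. Sum over the at most $2n^24^\ell$ instances for each $\ell$, and then over $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
In (a) take $\ell=\max\{\ell_0(\lambda),10,\lceil L^{1/3}\rceil\}$ and $m=\ell^3$. In (b) take $\ell=\lceil L^{1/3}+C\log(n/\sigma)\rceil$, with $C$ large, and $m=\lceil L\rceil+\ell$. In both cases $\ell\le m<2^\ell$, and $\|\y\|\le2^m\sqrt{\eps'}$ for all $\eps'\ge\eps$. Combine Proposition~\ref{prop:hp} or \ref{prop:random} with Propositions~\ref{prop:count} and \ref{prop:alg}.
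\end{proof}

\section{Hardness at resonant parameters}\label{sec:hard}

We now let $k\ge2$ be arbitrary and put no restriction on the size of $\lambda$.

\begin{theorem}\label{thm:hard}
For every $k\ge2$ there is a set $\Lambda_k$ of algebraic numbers, dense in $(0,\infty)$, such that the following hold for each fixed $\lambda\in\Lambda_k$ and $\mu=1$.
\begin{enumerate}
\item[(a)] Finding an optimal support for \eqref{eq:monitor}, given a rational signal $\y$, is NP-hard.
\item[(b)] Under the exponential time hypothesis there is $c_\lambda>0$ such that no algorithm finds an $\eps$-optimal support in time $e^{c_\lambda L}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

We reduce from subset sum, as \citet{AW} and \citet{BC} do for related problems. The difficulty here is that the matrix cannot be designed, so the whole computation must be written into the signal.

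It is convenient to write $\y=\Q\bm v-\g$ and $\x=\bm v-\bm\xi$, and to describe $\bm z$ by its set of zeros $T$. Up to a constant, the value of $T$ is then
\begin{equation}\label{eq:interp}
V(T)=\min\{\bm\xi^\top\Q\bm\xi-2\g^\top\bm\xi:\ \xi_i=v_i\text{ for }i\in T\}-|T| .
\end{equation}
We first find data on three indices for which exactly two sets are optimal. We then tune $\lambda$ so that the choice between them affects only the variables to the right.

\subsection{A switch}

Fix $\lambda_*$ for which $\theta/\pi$ is irrational. By Lemma~\ref{lem:roots}, such values are dense. Let $G$ be the decaying solution on $\Z$ of $q*G=\e_0$. Since $1/q$ has simple poles, $G(t)=\re(Cr^t)+o(\gamma^t)$ as $t\to\infty$, with $C\ne0$. For complex $z,\zeta$ define the solutions
\[
\varphi_z(t)=\re(zr^t),\qquad\psi_\zeta(t)=\re(\zeta Cr^{-t})
\]
of the homogeneous recurrence. Given integers $0<d<D$, put $J=\{0,d,D\}$, $A=\{0\}$ and $B=\{d,D\}$. Let $\bm\Gamma=(G(i-j))_{i,j\in J}$, $\M_T=(\bm\Gamma\circ\e_T\e_T^\top)^\dagger$ and $\M=\M_A-\M_B$. We write $\bm\varphi_z,\bm\psi_\zeta$ for the restrictions to $J$.

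\begin{lemma}\label{lem:switch}
There are $d,D$, a vector $\uu\in\R^J$ and nonzero $z,\zeta$ such that:
\begin{enumerate}
\item[(a)] $\uu^\top\M_T\uu-|T|$ is minimized over $T\subseteq J$ exactly at $A$ and $B$; in particular, $\uu^\top\M\uu=-1$;
\item[(b)] $\uu^\top\M\bm\varphi_z=\uu^\top\M\bm\psi_\zeta=0$;
\item[(c)] the function $\alpha\mapsto\bm\varphi_{e^{\ii\alpha}z}^\top\M\bm\varphi_{e^{\ii\alpha}z}$ has a simple zero at $\alpha=0$;
\item[(d)] the numbers $\tau_T=-\re(\zeta z)+\bm\varphi_z^\top\M_T\bm\psi_\zeta$, for $T\in\{A,B\}$, are nonzero and distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
After rescaling $G$ and $\uu$ we may assume $G(0)=1$.

\medskip\noindent\textbf{Two indices.}
Let $z_*$ be determined by $\varphi_{z_*}(0)=\varphi_{z_*}(d)=1$, and put $z_i=z_*-Cr^{-i}$ for $i\in\{0,d\}$. Choose an angle $\vartheta$ with $\sin\vartheta\ne0$, $\re(Ce^{\ii\vartheta})<0$ and $\re(Ce^{-\ii\vartheta})\ne0$. As $d\to\infty$ with $e^{\ii\theta d}\to e^{\ii\vartheta}$, we have $\gamma^dz_0\to-\ii/\sin\vartheta$ and $\gamma^d(z_0-z_d)\to Ce^{-\ii\vartheta}$. We can therefore fix $d$ such that $G(d)<0$ and $z_0,z_d$ are linearly independent over $\R$.

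With data $(U,U)$ on $\{0,d\}$, the empty set has value $0$, each singleton has value $U^2-1$, and the pair has value $2U^2/(1+G(d))-2$. Fix $U\in(0,1)$ so close to one that the singletons are strictly best.

\medskip\noindent\textbf{The third index.}
Choose an angle $\vartheta'$ such that $\re(z_0e^{\ii\vartheta'})>0>\re(z_de^{\ii\vartheta'})$ and $E=Ce^{-\ii\vartheta'}$ is not a real multiple of $z_0$, $z_d$ or $z_0-z_d$. Let $D\to\infty$ with $e^{\ii\theta D}\to e^{\ii\vartheta'}$. Put $\epsilon=\gamma^D$, $\rho=G(D-d)$, $\varsigma=\sqrt{1-\rho^2}$ and $w_i=\varphi_z(D)-G(D-i)\varphi_z(i)$. Then
\[
\bm\varphi_z^\top\M\bm\varphi_z=\varphi_z(0)^2-\varphi_z(d)^2-w_d^2/\varsigma^2 .
\]
As a quadratic form in $z\in\R^2$, this is an $O(\epsilon^2)$ perturbation of a nondegenerate indefinite form that vanishes at $z_*$. Hence (c) holds for some $z=z_*+O(\epsilon^2)$ with $\varphi_z(0)=1$. For this $z$,
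\begin{equation}\label{eq:signs}
w_i=\epsilon\big(\re(z_ie^{\ii\vartheta'})+o(1)\big),\qquad i\in\{0,d\}.
\end{equation}

In the coordinates $(x_0,x_d,(x_D-\rho x_d)/\varsigma)$, the form $\M$ is $\operatorname{diag}(1,-1,-1)$ and $\bm\varphi_z=(1,\varphi_z(d),w_d/\varsigma)$. In these coordinates define
\[
\uu=U\bm\varphi_z+(0,-w_d/\varsigma,\varphi_z(d)).
\]
Then $\uu^\top\M\bm\varphi_z=0$ and $\uu^\top\M\uu=-1$, so $A$ and $B$ have equal values. Since $\uu\to(U,U,1)$, the value of any $T$ tends to the value of $T\cap\{0,d\}$ computed above. It remains to exclude $\{0,D\}$ and $\{d\}$. Adding $D$ to $\{i\}$ changes the value by
\[
\frac{(u_D-G(D-i)u_i)^2}{1-G(D-i)^2}-1=2Uw_i+O(\epsilon^2).
\]
By \eqref{eq:signs}, this is positive for $i=0$ and negative for $i=d$. Thus (a) holds for large $D$.

\medskip\noindent\textbf{The choice of $\zeta$.}
For $\x\in\R^J$ let $\amp(\x)=C\sum_{i\in J}x_ir^{-i}$, so that $\bm\psi_\zeta^\top\x=\re(\zeta\amp(\x))$. Choose $\zeta$ of modulus one with $\re(\zeta\amp(\M\uu))=0$, which completes (b). The vector $\M\uu$ is bounded and its last entry tends to $-1$, so $\epsilon\amp(\M\uu)\to-E$. Along a subsequence, $\zeta\to\zeta_\infty$ with $\re(\zeta_\infty E)=0$.

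Now $\tau_T=-\re(\zeta(z-\amp(\M_T\bm\varphi_z)))$. We have $\amp(\M_A\bm\varphi_z)=C$. The entries of $\M_B\bm\varphi_z$ at $d$ and $D$ are $1+o(1)$ and $w_d/\varsigma^2$, so $\amp(\M_B\bm\varphi_z)$ tends to $Cr^{-d}$ plus a real multiple of $E$. Hence $\tau_A\to-\re(\zeta_\infty z_0)$ and $\tau_B\to-\re(\zeta_\infty z_d)$. By the choice of $\vartheta'$, these limits are nonzero and distinct.
\end{proof}

\subsection{A resonant cell}

Given integers $\ell_1,\ell_2$, let $P=\ell_1+\ell_2+k$. A \emph{cell} has a \emph{state} at index $0$, an \emph{interior} $[1,P-k]$ and a \emph{gate} $(P-k,P)$. Index $P$ is the state of the next cell. The switch is placed at $\ell_1+J$. A gate has $k-1$ indices, so only one entry of the matrix reaches across it. Thus, for a sequence that vanishes on all gates, the Toeplitz quadratic form is the sum over the cells of
\[
\mathcal E(s,\bm\eta,s')=q_0s^2+2s\sum_{t=1}^kq_t\eta_t+\bm\eta^\top\bm K\bm\eta+2q_k\eta_{P-k}s' .
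\]
Here $s,s'$ are consecutive states, $\bm\eta$ is the interior, and $\bm K=(q_{i-j})\succeq\bm I$.

\begin{proposition}\label{prop:cell}
There are $\delta_0>0$ and a sequence of cells with $\ell_1,\ell_2\to\infty$ and algebraic parameters $\lambda\to\lambda_*$, together with algebraic data $\hat\uu\to\uu$, $a=O(1)$, $g_1,g_2=o(1)$ and $g_0$, with the following property. Put $\widehat{\mathcal E}=\mathcal E-a(s^2-s'^2)+g_1s+g_2s'+g_0$ and, for $T\subseteq J$,
\[
F_T(s,s')=\min\{\widehat{\mathcal E}(s,\bm\eta,s'):\ \eta_{\ell_1+i}=\hat u_i\text{ for }i\in T\}-|T| .
\]
\begin{enumerate}
\item[(a)] For $T\in\{A,B\}$ we have $F_T=\sigma_T(s'-t_Ts)^2$, where $\sigma_T\ge1/2$, $0<|t_T|\le1/2$ and $t_A\ne t_B$.
\item[(b)] For every other $T$ we have $F_T\ge F_A+\delta_0$ on $[-1,1]^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f$ and $\tilde f$ solve the recurrence on the interior, vanish on both adjacent gates, and have $(s,s')=(1,0)$ and $(0,1)$, respectively. Let $\f,\tf\in\R^J$ be their values on the switch. Define $\hM_T$ and $\hM$ like $\M_T$ and $\M$, using $\bm K^{-1}$ in place of $G$. The minimum of $\mathcal E$ under the constraints for $T$ is
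\begin{equation}\label{eq:cell}
\min_{\bm\eta}\mathcal E(s,\bm\eta,s')+(\hat\uu-s\f-s'\tf)^\top\hM_T(\hat\uu-s\f-s'\tf).
\end{equation}
Denote its homogeneous quadratic part, which does not depend on $\hat\uu$, by $N_T=\alpha_Ts^2+2\beta_Tss'+\alpha_T's'^2$.

\medskip\noindent\textbf{Step 1: asymptotics.}
Factor $q(w)=\kappa\prod_i(1-r_iw)(1-r_i/w)$. Let $h(t)$ be the Taylor coefficients of $\prod_i(1-r_iw)^{-1}$, with $h(t)=0$ for $t<0$. Then $h(0)=1$, $(q*h)(0)=\kappa$ and $(q*h)(t)=0$ for $t>0$. Also $h(t)=\re(Hr^t)+o(\gamma^t)$ with $H\ne0$, uniformly for $\lambda$ near $\lambda_*$. Comparing boundary values and using $\|\bm K^{-1}\|\le1$, we find that on the interior
\[
f(t)=h(t)+O(\gamma^P),\qquad\tilde f(t)=-(q_k/\kappa)\,h(P-k-t)+O(\gamma^P).
\]
The same comparison with translates of $G$ shows that $\hM_T\to\M_T$.

Lemma~\ref{lem:switch} is unaffected by multiplying $z$ and $\zeta$ by positive numbers. Since $\theta(\lambda_*)/\pi$ is irrational, we can thus choose $\ell_1\ge\ell_2\to\infty$ such that, at $\lambda_*$,
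\[
He^{\ii\theta\ell_1}\to z,\qquad-(q_k/\kappa)He^{\ii\theta\ell_2}\to\zeta C .
\]
Fix $\alpha_0>0$ such that the function in Lemma~\ref{lem:switch}(c) has no other zero in $[-\alpha_0,\alpha_0]$. By Lemma~\ref{lem:roots}, the phase $\alpha=\ell_1(\theta(\lambda)-\theta(\lambda_*))$ sweeps this range as $\lambda$ runs through an interval that shrinks to $\lambda_*$. Uniformly on that interval, for each fixed $i$,
\begin{equation}\label{eq:limits}
\gamma^{-\ell_1}f(\ell_1+i)=\varphi_{e^{\ii\alpha}z}(i)+o(1),\qquad
\gamma^{-\ell_2}\tilde f(\ell_1+i)=\psi_{e^{\ii\alpha\ell_2/\ell_1}\zeta}(i)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the cross term.}
We have $\beta_\emptyset=q_kf(P-k)$. For sequences $x,x'$ define the discrete Wronskian
\[
\omega_c(x,x')=\sum_{i\le c<j}q_{j-i}(x_ix'_j-x_jx'_i),\qquad\text{so that}\qquad\omega_c-\omega_{c-1}=x_c(q*x')_c-x'_c(q*x)_c .
\]
It follows that $\beta_\emptyset=\omega_{P-k}(f,\tilde f)=\omega_{\ell_1}(f,\tilde f)$. It also follows that $\omega_c(G(\cdot-i),\psi_\zeta)=-\psi_\zeta(i)$ for $c\ge i$. Letting $c\to\infty$ gives $\omega_c(\varphi_z,\psi_\zeta)=-\re(\zeta z)$ for $z=Cr^{-i}$, and hence for all $z$ by linearity. Together with \eqref{eq:cell} and \eqref{eq:limits}, this shows that
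\begin{equation}\label{eq:beta}
\beta_T=O(\gamma^{\ell_1+\ell_2}),\qquad\text{and}\qquad\beta_T=\gamma^{\ell_1+\ell_2}(\tau_T+o(1))\ \text{ if }\alpha\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: tuning $\lambda$.}
The coefficients of $N_A$ are bounded. Moreover $N_A(1,1)\ge1$, because it is the value per period of the quadratic form at a periodic sequence whose states equal one. Let $\sigma_A$ be the larger root of $\sigma^2-(\alpha_A+\alpha_A')\sigma+\beta_A^2$, and put $t_A=-\beta_A/\sigma_A$ and $a=\sigma_A-\alpha_A'$. Then $\sigma_A\ge1-o(1)$ and
\begin{align*}
N_A-a(s^2-s'^2)&=\sigma_A(s'-t_As)^2,\\
N_B-a(s^2-s'^2)&=\sigma_A(s'-t_As)^2-(s\f+s'\tf)^\top\hM(s\f+s'\tf).
\end{align*}
With $\bar\f=\f+t_A\tf$, the determinant of the second form is
\[
-(\bar\f^\top\hM\bar\f)(\sigma_A-\tf^\top\hM\tf)-(\bar\f^\top\hM\tf)^2
=-\sigma_A\gamma^{2\ell_1}\big(\bm\varphi_{e^{\ii\alpha}z}^\top\M\bm\varphi_{e^{\ii\alpha}z}+o(1)\big).
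\]
By Lemma~\ref{lem:switch}(c) it changes sign on our interval. It is a continuous function of $\lambda$ that is semialgebraic over the rationals, so it has an algebraic zero there. We choose this $\lambda$; necessarily $\alpha\to0$ along the sequence.

The second form is now singular, so it equals $\sigma_B(s'-t_Bs)^2$ with $\sigma_B=\sigma_A+o(1)$ and $t_B=-\beta_B/\sigma_B$. By \eqref{eq:beta} and Lemma~\ref{lem:switch}(d), $t_A$ and $t_B$ are eventually small, nonzero and distinct.

\medskip\noindent\textbf{Step 4: the data.}
The Gram matrix of $\bm\varphi_z,\bm\psi_\zeta$ under $\M$ has determinant $-(\tau_A-\tau_B)^2\ne0$. We can therefore project $\uu$ onto the $\hM$-orthogonal complement of $\f,\tf$ and rescale it. By Lemma~\ref{lem:switch}(a,b) and \eqref{eq:limits}, this gives $\hat\uu\to\uu$ with
\[
\hat\uu^\top\hM\f=\hat\uu^\top\hM\tf=0,\qquad\hat\uu^\top\hM\hat\uu=-1 .
\]
After subtracting $|T|$, the linear and constant terms of \eqref{eq:cell} are now the same for $A$ and $B$. Choose $g_0,g_1,g_2$ to cancel them. This proves (a), and $g_1,g_2\to0$ because $\f,\tf\to\bm0$. For the same reason, (b) follows from Lemma~\ref{lem:switch}(a).
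\end{proof}

\subsection{Chains of cells}

Place $N$ cells side by side, with states $s_0,\dots,s_N$ at the indices $k,k+P,\dots,k+NP$, and let $n\ge k+NP$. Call an index \emph{permanent} if it belongs to a gate, to $[1,k]$ or to $[k+NP,n]$. A set $T$ is \emph{regular} if it consists of the permanent indices and a choice $T_j\in\{A,B\}$ in the switch of each cell $j=0,\dots,N-1$. Given offsets $o_j$, a regular set defines the trajectory
\begin{equation}\label{eq:trajectory}
\hat s_0=0,\qquad\hat s_{j+1}=t_{T_j}\hat s_j+o_j .
\end{equation}

\begin{proposition}\label{prop:chain}
Fix a cell sufficiently far along the sequence of Proposition~\ref{prop:cell}. There are $\delta_1,\delta_2>0$ such that, for all $N$, $n$ and offsets with $|o_j|\le\delta_2$, some signal with $\|\y\|=O(n^{3/2})$ has the following properties.
\begin{enumerate}
\item[(a)] The value of every set that is not regular exceeds the optimum by at least $\delta_1$.
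\item[(b)] Up to a common constant, a regular set has value $0$ if $\hat s_N=0$, and at least $\hat s_N^2/4$ in general.
\end{enumerate}
The signal is an explicit affine function of the offsets.
\end{proposition}
\begin{proof}
Let $\bm v$ equal $0$ on permanent indices, $\hat\uu$ on each switch, and $3n$ elsewhere. For $\bm\xi$ vanishing on the permanent indices, the quadratic terms with coefficient $a$ telescope, and so
\[
\sum_j\widehat{\mathcal E}(s_j,\bm\eta_j,s_{j+1}-o_j)=\bm\xi^\top\Q\bm\xi-2\g^\top\bm\xi+\text{constant}.
\]
This defines $\g$, which we set to zero on the permanent indices. It satisfies $\|\g\|_\infty=o(1)+O(\delta_2)$. Take $\y=\Q\bm v-\g$.

If $T$ contains an index with $v_i=3n$, then $\Q\succeq\bm I$ gives $V(T)\ge1\ge V(\emptyset)+1$. Suppose it does not. The permanent indices and the states are far from the switches. By Lemma~\ref{lem:demko}, the minimizer in \eqref{eq:interp} therefore has $|\xi_i|=o(1)+O(\delta_2)$ at all of them, uniformly in $N$, $n$ and $T$. We fix the cell and $\delta_2\le1/2$ so that $Q_{ii}\xi_i^2\le1/4$ at these indices.

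If a permanent index $i$ is missing from $T$, adding it and setting $\xi_i=0$ improves the value by at least $3/4$. If none is missing, then up to a constant
\[
V(T)=\min\Big\{\sum_jF_{T_j}(s_j,s_{j+1}-o_j):\ s_0=s_N=0\Big\},
\]
and the minimum is attained with all $|s_j|\le1/2$. Replacing any $T_j\notin\{A,B\}$ with $A$ then improves the value by at least $\delta_0$. This proves (a).

For a regular set the sum is $\sum_j\sigma_{T_j}e_j^2$, where $e_j=s_{j+1}-t_{T_j}s_j-o_j$. The only constraint on these residuals is $\sum_je_j\prod_{i>j}t_{T_i}=-\hat s_N$. Part (b) follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $\Lambda_k$ consist of the parameters $\lambda$ of all cells to which Proposition~\ref{prop:chain} applies, over all $\lambda_*$. This set is dense.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider a subset sum instance with integer items $a_1,\dots,a_p$ and target $a_0$, and let $W=1+\sum_{i=0}^p|a_i|$. Put $\pi_0=t_At_B$, $t_*=\min\{|t_A|,|t_B|\}$ and $c_*=t_*|t_A-t_B|$. Fix a positive rational $\rho\le\min\{\delta_2,c_*t_*^2\}/4$, and let $\nu=\rho^{p+1}/W$. Define $K_i=\rho^i$ for $i\le p$, and $K_{p+1}=-\nu(t_B-t_A)\pi_0^pa_0$. We use $N=2p+1$ cells with offsets
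\[
o_0=K_1,\qquad o_{2i-1}=\nu\pi_0^ia_i,\qquad o_{2i}=K_{i+1}-\pi_0K_i-t_A\nu\pi_0^ia_i .
\]
Let $t_i',t_i''$ be the multipliers chosen in cells $2i-1$ and $2i$, and put $Y_i=\hat s_{2i+1}-K_{i+1}$. By \eqref{eq:trajectory}, $Y_0=0$ and
\[
Y_i=t_i't_i''\,Y_{i-1}+(t_i't_i''-\pi_0)K_i+(t_i''-t_A)\nu\pi_0^ia_i .
\]
If every pair of cells uses $A$ once and $B$ once, then
\begin{equation}\label{eq:subsetsum}
\hat s_N=\nu(t_B-t_A)\pi_0^p\Big(\sum_{i\ge1:\,T_{2i}=B}a_i-a_0\Big).
\end{equation}
Otherwise let $i$ be the first pair that repeats a choice, and let $\Pi=\prod_{j>i}|t_j't_j''|$. The term $(t_i't_i''-\pi_0)K_i$ contributes at least $c_*\rho^i\Pi$ in absolute value to $\hat s_N$. The later terms of this type contribute at most $\rho^i\Pi\sum_{j\ge1}(\rho/t_*^2)^j\le c_*\rho^i\Pi/2$. The terms containing $\nu$ contribute at most $\nu W\le c_*\rho^p/4$. Since $\rho^i\Pi\ge\rho^p$, we get $|\hat s_N|\ge c_*\rho^p/4$.

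Hence $\hat s_N=0$ exactly for the regular sets that encode a solution through \eqref{eq:subsetsum}, and $|\hat s_N|\ge2^{-O(p+\log W)}$ for all others. If the instance has a solution, Proposition~\ref{prop:chain} shows that every $\eps$-optimal set encodes one, for some $\eps=2^{-O(p+\log W)}$. We take $n=k+NP=O(p)$. The value of each support is locally Lipschitz in $(\y,\lambda)$ with a constant polynomial in $n$. After halving $\eps$, we may therefore round $\y$ to rationals with $O(p+\log W)$ bits. These can be computed in polynomial time from the fixed algebraic data of the cell. This proves (a).

By the sparsification lemma \citep{IPZ} and the standard reduction from 3-SAT, the exponential time hypothesis implies that subset sum with $\log W=O(p)$ needs time $2^{\Omega(p)}$. Our instances then have $L=O(p)$, which proves (b).
\end{proof}

\begin{remark}
For fixed $\lambda\in\Lambda_k$ the matrix depends only on $n$. Thus, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no data structure of polynomial size solves \eqref{eq:monitor} exactly in polynomial time per signal, however long it takes to build. The proof also allows $\lambda$ to be rounded along with $\y$. Hence \eqref{eq:monitor} is NP-hard when $\lambda$ is a rational input confined to any given open interval. \hfill$\blacksquare$
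\end{remark}

\section{Convexification}\label{sec:hull}

The same construction limits all exact conic formulations, with no complexity assumption. The size of an SOCP formulation is the total dimension of its cones, counting one for each linear inequality. The size of a semidefinite formulation is the order of its matrix inequality. Additional variables, equations and arbitrary real coefficients are allowed.

\begin{theorem}\label{thm:hull}
Let $k\ge2$, $\lambda\in\Lambda_k$ and $\Q=\bm I+\lambda\bm R_k$. Every SOCP formulation of $\conv(X_Q)$ has size $2^{\Omega(\sqrt n)}$, and every semidefinite formulation has size $2^{\Omega(n^{1/13})}$.
\end{theorem}

We use two known bounds for the correlation polytope $\mathrm{COR}(m)=\conv\{\bm a\bm a^\top:\bm a\in\{0,1\}^m\}$.

\begin{lemma}[\citealp{FP,LRS}]\label{lem:cor}
A formulation of $\mathrm{COR}(m)$ by $2\times2$ semidefinite constraints needs $2^{\Omega(m)}$ of them. Every semidefinite formulation of $\mathrm{COR}(m)$ has size $2^{\Omega(m^{2/13})}$.
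\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
We pass through a subset sum polytope, as \citet{PV} do for linear formulations of the knapsack problem. Take binary variables $\alpha_i$ for $i\le m$, and $\beta_{ij}^{00},\beta_{ij}^{01},\beta_{ij}^{10},\beta_{ij}^{11}$ for $i<j$, subject to
\[
\beta_{ij}^{10}+\beta_{ij}^{11}=\alpha_i,\qquad\beta_{ij}^{01}+\beta_{ij}^{11}=\alpha_j,\qquad\beta_{ij}^{00}+\beta_{ij}^{01}+\beta_{ij}^{10}+\beta_{ij}^{11}=1 .
\]
Each $\bm\alpha$ extends to a unique solution, and it has $\beta_{ij}^{11}=\alpha_i\alpha_j$. At binary points the residuals are integers of absolute value at most three. Multiplying the equations by distinct powers of ten and adding them therefore gives one equivalent equation. This is a feasible subset sum instance with $p=O(m^2)$ items. Given $n$, choose $m=\Omega(\sqrt n)$ such that $k+(2p+1)P\le n$.

Let $\y$ be the unrounded signal for this instance. The minimizers of $x_0-2\y^\top\x+\bm1^\top\bm z$ over $\conv(X_Q)$ form a face, which is the convex hull of the minimizers over $X_Q$. By the proof of Theorem~\ref{thm:hard}, these correspond exactly to the regular sets that encode solutions. Item $i$ is selected precisely when the indicator at the first switch index of cell $2i$ equals one. Hence a linear image of the face is $\mathrm{COR}(m)$.

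Adding an equation and taking a linear image do not increase the size of a formulation. A second-order cone of dimension $D$ can be represented with $O(D)$ semidefinite constraints of order two. Both bounds now follow from Lemma~\ref{lem:cor}.
\end{proof}

\end{document}
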